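\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\name}{\mathrm{name}}
\newcommand{\riv}{\mathrm{riv}}
\newcommand{\polyN}{N^{O(1)}}

\begin{document}

\title{Sensor selection in narrow environments: the cost of privacy,
measured against satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phatak and Shell ask for a small set of sensors under which some behaviors can
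be told apart (discrimination) while others remain confusable (conflation, a
form of privacy). They prove the problem PSPACE-complete and solve it by
enumerating subsets of the sensor set $S$. We study how much better one can do
in terms of a width $w$, which is small when the environment is narrow, the
sensors are local, and the itineraries have few states. With $c$ constraints,
and up to polynomial factors, we solve the problem in time $2^{O(cw2^w)}$, and
in time $2^{O(cw^2)}$ when there is no conflation. For fixed $c\geq2$,
reductions in both directions show that these two cases are as hard as
satisfiability at treewidth roughly $2^w$ and $w^2$, respectively. Under the
Satisfiability Hypothesis, therefore, the exponents cannot be lowered to
$2^{(1-\delta)w}$ and $w^{2-\delta}$, even on rectangular grids with
single-room occupancy sensors and itineraries of constant size. Under the same
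hypothesis, and for fixed $c\geq2$, the value $w=\log_2|S|$ is a sharp
threshold for solving the problem in time $2^{|S|^{1-\Omega(1)}}$. For the size
of linear programs that describe the satisfying selections exactly, the same
bounds in terms of $w$ hold with no hypothesis.
\end{abstract}

\section{Introduction}

A system that monitors a person has to learn enough to be useful, and little
enough to be tolerated. Phatak and Shell~\cite{phatak} express both demands as
constraints between itineraries, which are regular sets of walks in an
environment. Discrimination requires that two itineraries never yield the same
readings. Conflation requires that whatever readings one itinerary yields, a
second could have yielded too. They show that choosing sensors subject to such
constraints is PSPACE-complete. Their algorithm enumerates sensor subsets, and
is accelerated by caching and by reordering the constraints.

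To see why one might hope for more, picture a wing of a care home that is three
rooms across and a hundred rooms long, with an occupancy sensor on offer in
every room. The staff want to know whether a resident stopped at the dispensary
before dinner. She wants her calls on a neighbor to go unnoticed. There are
$2^{300}$ selections to consider. But each sensor sees only one room, each
itinerary has a handful of states, and any cross-section of the wing has just
three rooms. It ought to be possible to sweep along the building, remembering
only a summary of the choices made so far. How large must that summary be, and
how much of it is owed to the request for privacy?

The present paper answers these questions in terms of the \emph{width}
$w=tq$. Here $q$ bounds the number of states of an itinerary, and $t$ is the
bag size of a tree decomposition that keeps the footprint of each sensor
together. For discrimination it is enough to remember a set of \emph{pairs} of
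states at a cross-section, about $w^2$ bits. For conflation it is enough to
remember a set of \emph{sets} of states, about $2^w$ bits. So the problem is
solvable in polynomial time whenever the width and the number of constraints
are bounded (Theorem~\ref{thm:alg}).

Our main result is that essentially all of those bits can be put to use. One
discrimination and one conflation constraint, at width about $\log_2p$, can
simulate any 3-CNF formula of treewidth $p$. Discrimination alone can do so at
width $O(\sqrt p)$. For a fixed number of constraints, this identifies the best
exponents for sensor selection with the best exponent for satisfiability,
whatever the latter may be (Theorem~\ref{thm:main}). Under the Satisfiability
Hypothesis of Stearns and Hunt~\cite{stearns}, the logarithm of the optimal
dependence on width is $w^{2\pm o(1)}$ without privacy and $2^{(1\pm o(1))w}$
with it.

Section~\ref{sec:local} shows that both kinds of constraint can be checked
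locally, and Section~\ref{sec:complexity} gives the reductions.
Section~\ref{sec:algs} then locates, under the same hypothesis, the width at
which large savings over enumeration cease. It also proves unconditional bounds
for linear programs.

\section{Related works}

Minimum sensor selection is NP-complete for several properties of discrete event
systems~\cite{yoo}, and for validating a single itinerary~\cite{rahmani}.
Cassez, Dubreil and Marchand~\cite{cassez} proved PSPACE-completeness for
opacity under static masks, and Phatak and Shell~\cite{phatak} did so for the
problem studied here. None of these results describes how difficulty grows with
the width of the environment, and we know of no earlier bound of that kind for
this problem. Balun, Masopust and Osi\v{c}ka~\cite{balun} give conditional
exponential lower bounds for verifying opacity when the sensors are already
fixed. Our hard instances have a different source of difficulty, since on them
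any given selection can be verified in polynomial time.

We borrow three ideas. First, Foucaud et al.~\cite{foucaud} showed that
problems in NP can have conditional lower bounds that are doubly exponential in
treewidth, by passing names through a small separator as members of a Sperner
family. Lemma~\ref{lem:priv} uses their device. Their bounds exclude time
$2^{2^{o(\mathrm{tw})}}$, whereas for our problem the constant in the top
exponent is determined too. (Lower bounds with a quadratic exponent are also
known for other problems~\cite{pilipczuk}.) Second, proving a problem
equivalent to satisfiability of bounded width follows Iwata and
Yoshida~\cite{iwata} and Lampis~\cite{lampis}. Third, certifying discrimination
by a relation on pairs of states appears in Rahmani et al.~\cite{rahmani}.

The lower bounds of~\cite{balun,foucaud,pilipczuk} assume the Exponential Time
Hypothesis or its strong form. Refutations of that hypothesis were announced in
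2026; see~\cite{mit}, which argues for the weaker Satisfiability Hypothesis in
its place. That weaker hypothesis is the only one we use, and we say so
wherever it is needed.

\section{Problem statement and definitions}

The first two definitions recall the model of~\cite{rahmani,phatak}.

\begin{definition}[World graph and signature]
A \emph{world graph} $\G$ is a finite directed multigraph $(V,E,\src,\tgt)$
with an initial vertex $v_0$, a set $S$ of sensors having pairwise disjoint
sets of events, and a set $\lambda(e)$ of events for each edge $e$. A sensor
\emph{fires} on $e$ if one of its events is in $\lambda(e)$. For $M\subseteq
S$, let $\lambda_M(e)$ be the set of events in $\lambda(e)$ that belong to
sensors of $M$, or the empty word $\epsilon$ if there are none. The
\emph{signature} of a walk $e_1\cdots e_n$ from $v_0$ is
$\lambda_M(e_1)\cdots\lambda_M(e_n)$.
\end{definition}

We call vertices \emph{rooms}. A \emph{room sensor} $s$ is an occupancy sensor
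for one room: it emits $s^+$ on every edge entering the room and $s^-$ on every
edge leaving it.

\begin{definition}[Itineraries and constraints]
An \emph{itinerary} $\I$ is a DFA over $E$. Write $\Lang_M(\I)$ for the set of
signatures of the walks that it accepts. A selection $M$ meets the
\emph{discrimination constraint} $[\I_1,\I_2]$ if
$\Lang_M(\I_1)\cap\Lang_M(\I_2)=\varnothing$. It meets the \emph{conflation
constraint} $(\I_a,\I_b)$ if $\Lang_M(\I_a)\subseteq\Lang_M(\I_b)$. It is
\emph{satisfying} if it meets all the given constraints.
\end{definition}

\smallskip
\noindent\fbox{\parbox{0.96\columnwidth}{
\textbf{Problem: MSSADDI~\cite{phatak}}\\[2pt]
\emph{Input:} A world graph, $c\geq1$ constraints, and $k\in\mathbb N$.\\
\emph{Output:} A satisfying selection of at most $k$ sensors, or a report that
there is none.}}
\medskip

Next we make precise what it means for an environment to be narrow and its
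sensors local. For an edge $e$, let $K_e$ consist of $\src(e)$, $\tgt(e)$ and
the sensors that fire on $e$. The \emph{footprint} $K_s$ of a sensor $s$ is the
union of $\{s\}$ with all $K_e$ such that $s$ fires on $e$.

\begin{definition}[Layout and width]
A \emph{layout} is a tree with a bag $B_x\subseteq V\cup S$ at each node $x$,
such that
\begin{itemize}
\item the bags containing any given room or sensor form a nonempty connected
subtree, and
\item every $K_e$ and every $K_s$ is contained in some bag.
\end{itemize}
If $t$ is the size of the largest bag and $q$ is the largest number of states
of an itinerary, the \emph{width} is $w=tq$.
\end{definition}

Every instance has a layout. For a grid of $h$ rows with a room sensor in every
room, bags of three consecutive columns give $t\leq6h$, however long the grid
is. Sensors that fire all over the environment, as in the PSPACE-hardness proof
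of~\cite{phatak}, force $t$ to be large.

We regard a layout as part of the input, and $N$ always denotes the length of
the input. Supplying the layout only strengthens our lower bounds. The
algorithm of Theorem~\ref{thm:alg} can do without it: a layout is a tree
decomposition of the graph in which all $K_e$ and $K_s$ are made cliques, so an
optimal one can be found in time $2^{O(t^2)}\polyN$~\cite{korhonen}.
Algorithms are deterministic, and logarithms are to base~2.

\section{Signature Automata on a Layout}
\label{sec:local}

Root the layout at a bag containing $v_0$, and duplicate bags so that each node
has at most two children. Give each sensor $s$ a \emph{home}, a node whose bag
contains $K_s$. By padding, let all itineraries have the same state set $Q$.

Fix $M$. The \emph{signature automaton}~\cite{phatak} of an itinerary has
states $Q\times V$. Whenever the itinerary goes from $r$ to $r'$ on $e$, the
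automaton has a move from $(r,\src(e))$ to $(r',\tgt(e))$ labelled
$\lambda_M(e)$. It starts at $v_0$, in the itinerary's initial state. We add
one state $f$, which is the only accepting state, with an $\epsilon$-move to
$f$ from each $(r,v)$ such that $r$ is accepting in the itinerary. The
resulting language is $\Lang_M(\I)$. Put
\[
Z_x=\bigl(Q\times(B_x\cap V)\bigr)\cup\{f\},\qquad |Z_x|\leq w+1 .
\]
These sets form a tree decomposition of the automaton's transition graph, so
they have the usual separation property:
\begin{itemize}
\item[(S)] For a tree edge $xy$, any path from a state that occurs on $x$'s side
to a state that occurs on $y$'s side meets $Z_x\cap Z_y$.
\end{itemize}

Call a letter $z$ \emph{readable at $x$} if $z=\lambda_M(e)$ for an edge $e$
that fires a selected sensor with home $x$. Every edge bearing the letter $z$
fires that same sensor. This gives a second property:
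\begin{itemize}
\item[(L)] Every letter that occurs is readable at some node. If $z$ is
readable at $x$, then all $z$-moves have both ends in $Z_x$, and they are
determined by $M\cap B_x$.
\end{itemize}

Silent motion, in contrast, can range over the whole environment. Let $R_x$ be
the relation of reachability by zero or more $\epsilon$-moves, restricted to
$Z_x$. Let $\Lambda_x$ consist of the $\epsilon$-moves arising from edges with
$K_e\subseteq B_x$, along with the moves from $Z_x$ to $f$. It is determined by
$M\cap B_x$. Below, a star denotes reflexive transitive closure.

\begin{lemma}\label{lem:silent}
Define relations $D_x$ on $Z_x$, from the leaves upward, by
\begin{equation}\label{eq:up}
D_x=\Bigl(\Lambda_x\cup\bigcup_{y\text{ child of }x}D_y|_{Z_x}\Bigr)^{*}.
\end{equation}
Then, for each child $y$ of each node $x$,
\begin{equation}\label{eq:down}
R_{\mathrm{root}}=D_{\mathrm{root}},\qquad
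R_y=\bigl(D_y\cup R_x|_{Z_y}\bigr)^{*}.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that $D_x$ is reachability on $Z_x$ by moves of the sets
$\Lambda_{x'}$ with $x'$ in the subtree of $x$. Cut such a path at its visits to
$Z_x$. Each piece is either a single move of $\Lambda_x$, or uses moves from
the subtree of just one child $y$ and has both ends in $Z_y$. This gives one
inclusion, and the other is immediate. Every $\epsilon$-move lies in some
$\Lambda_{x'}$, so $R_{\mathrm{root}}=D_{\mathrm{root}}$.

Now cut an arbitrary $\epsilon$-path between states of $Z_y$ at its visits to
$Z_y$. Each piece either uses only moves from the subtree of $y$, or uses only
moves from outside it and has both ends in $Z_x$. This proves~\eqref{eq:down}.
\end{proof}

We look for a violated constraint by travelling around the layout, holding only
states of the current bag. For conflation some care is needed. Discarding the
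states that fall outside a bag could erase an innocent explanation of the
readings, and so produce a false violation. Forbidding the search to turn back
between consecutive letters prevents this.

\begin{definition}[Conflation search]
Let $\A,\B$ be the signature automata of $\I_a,\I_b$. A \emph{configuration at
$x$} is a tuple $(x,y,a,P)$, where $y$ is a neighbor of $x$ or $\bot$, $a\in
Z_x$, and $P\subseteq Z_x$. Write $\bar P=R^{\B}_x(P)$. A \emph{step} chooses
$a'\in R^{\A}_x(a)$ and then does one of the following.
\begin{itemize}
\item \emph{Travel} to $(x',x,a',\bar P\cap Z_{x'})$, where $x'\neq y$ is a
neighbor of $x$ with $a'\in Z_{x'}$.
\item \emph{Read} a letter $z$ readable at $x$, going to $(x,\bot,a'',P')$. Here
$a''$ is a $z$-successor of $a'$ in $\A$, and $P'$ is the set of all
$z$-successors of $\bar P$ in $\B$.
\end{itemize}
The search begins at $(\mathrm{root},\bot,a_0,\{b_0\})$, where $a_0,b_0$ are
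the initial states. A configuration is \emph{bad} if $f\in R^{\A}_x(a)$ and
$f\notin\bar P$.
\end{definition}

\begin{lemma}\label{lem:conf}
$M$ violates $(\I_a,\I_b)$ if and only if the conflation search can reach a bad
configuration.
\end{lemma}

\begin{proof}
Let $\A(u)$ and $\B(u)$ be the sets of all states reachable on the word $u$,
trailing $\epsilon$-moves included. We claim that whenever the search reaches
$(x,y,a,P)$ having read $u$,
\begin{equation}\label{eq:inv}
a\in\A(u)\quad\text{and}\quad\bar P=\B(u)\cap Z_x .
\end{equation}
The first statement is clear, and we prove the second by induction on the
number of steps. Initially $\B(u)$ is the $\epsilon$-closure of $P$. The same
is true just after a read, by~(L) and the inductive hypothesis. In both cases
\eqref{eq:inv} follows. Let $x_0$ and $P_0$ be the node and set at such a
moment. The travels that follow never turn back, so they trace a simple path
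from $x_0$. When one of them goes from $x$ to $x'$, the node $x_0$ is thus on
$x$'s side. By~(S), every $\epsilon$-path of $\B$ from $P_0$ to $Z_{x'}$ passes
through
\[
\B(u)\cap Z_x\cap Z_{x'}=\bar P\cap Z_{x'} .
\]
Hence $R^{\B}_{x'}(\bar P\cap Z_{x'})=\B(u)\cap Z_{x'}$, which proves the claim.

As $f\in Z_x$, a bad configuration yields a word accepted by $\A$ and not by
$\B$. Conversely, take such a word and an accepting run of $\A$ on it. The
search can follow this run. Before each letter, it travels along the simple
path to a node where the letter is readable. By~(L), the run's current
$\epsilon$-path ends in a state of that node. At each tree edge, (S) therefore
supplies a state $a'$ on the remainder of the $\epsilon$-path with which to
travel. Once the whole word has been read, the configuration is bad
by~\eqref{eq:inv}.
\end{proof}

The \emph{discrimination search}, for a constraint with signature automata $\A$
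and $\B$, has configurations $(x,a,b)$ with $a,b\in Z_x$. It begins at
$(\mathrm{root},a_0,b_0)$. A step chooses $a'\in R^{\A}_x(a)$ and $b'\in
R^{\B}_x(b)$. It then either travels with them to a neighbor $x'$ such that
$a',b'\in Z_{x'}$, or advances both on one letter readable at $x$. A
configuration is bad if $f\in R^{\A}_x(a)\cap R^{\B}_x(b)$.

\begin{lemma}\label{lem:disc}
$M$ violates a discrimination constraint if and only if the discrimination
search can reach a bad configuration.
\end{lemma}

\begin{proof}
The two states of a reachable configuration are reachable on a common word, so
a bad one gives a common signature. Conversely, two accepting runs on one word
can be followed as in the previous proof, by applying~(S) to each run
separately.
\end{proof}

\section{Complexity of MSSADDI in Terms of Width}
\label{sec:complexity}

\subsection{Background and preliminaries}

A 3-CNF formula has between one and three literals per clause. A
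\emph{$p$-decomposition} of it is a tree of bags, each of at most $p$ variables,
such that every variable occupies a nonempty connected subtree and the
variables of every clause share a bag. The \emph{extension complexity} of a
polytope is the least number of inequalities in a linear program whose feasible
region projects onto it. It does not grow on passing to a face or to an affine
image. We use two known results.

\begin{lemma}[\cite{samer,kolman}]\label{lem:dp}
Given a formula and a $p$-decomposition, of total length $N$, satisfiability
can be decided in time $2^{O(p)}\polyN$. The convex hull of the satisfying
assignments has extension complexity at most $2^{O(p)}\polyN$.
\end{lemma}

\begin{lemma}[G\"o\"os, Jain and Watson~\cite{goos}]\label{lem:gjw}
There is an infinite family of $n$-vertex graphs whose independent set
polytopes have extension complexity $2^{\Omega(n/\log n)}$.
\end{lemma}

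\begin{definition}[Satisfiability exponent]
Let $\sigma$ be the infimum of those $\alpha>0$ for which satisfiability of
3-CNF formulas, given with a $p$-decomposition, is decidable in time
$2^{O(p^\alpha)}\polyN$.
\end{definition}

By Lemma~\ref{lem:dp}, $\sigma\leq1$. The \emph{Satisfiability Hypothesis}
(SH)~\cite{stearns,mit} says that for no $\varepsilon>0$ can satisfiability of
$\ell$-bit CNF formulas be decided in time $O(2^{\ell^{1-\varepsilon}})$. Such
a formula reduces to a 3-CNF formula with $O(\ell)$ variables and clauses, and
all the variables can be put in one bag. Hence SH implies $\sigma=1$.

\subsection{From sensor selection to satisfiability}

\begin{lemma}\label{lem:encode}
From an instance of width $w$ one can compute, in time $2^{O(w)}\polyN$, a
3-CNF formula with an $O(cw2^w)$-decomposition whose satisfying assignments
project exactly onto the satisfying selections. If there are no conflation
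constraints, the time is $\polyN$ and the bags have size $O(cw^2)$. The
requirement $|M|\leq k$ can be included by enlarging the bags by $O(\log N)$.
\end{lemma}

\begin{proof}
Take one variable per sensor. For each node $x$ of the layout, let $X_x$
consist of the variables of the sensors in $B_x$ and the following fresh
variables:
\begin{itemize}
\item the entries of $D_x$ and $R_x$, for each of the at most $2c$ itineraries
that occur in constraints;
\item one \emph{mark} for each configuration at $x$ of each constraint's search.
\end{itemize}
A discrimination constraint contributes at most $(w+1)^2$ marks, and a
conflation constraint at most $4(w+1)2^{w+1}$.

The \emph{test at $x$} checks the equations of Lemma~\ref{lem:silent} for $D_x$
and $R_x$. It checks that no marked configuration at $x$ is bad, and that every
step from a marked configuration at $x$ leads to a marked one. At the root it
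also checks that the initial configurations are marked. The equations determine
all the relations from $M$. By Lemmas~\ref{lem:conf} and~\ref{lem:disc}, then,
all tests can be passed if and only if $M$ is satisfying.

The test at $x$ reads only $X_x^+$, the union of $X_x$ with the sets $X_y$ of
its at most three neighbors. It can be carried out by a straight-line Boolean
program with $O(w^2)$ reusable registers, as follows. For the edges involved,
the conditions $\lambda_M(e)=\epsilon$ and $\lambda_M(e)=\lambda_M(e')$ say
that certain sensors of $B_x$ are unselected. Closures are computed in place by
Warshall's algorithm. Steps are examined one at a time, by running through the
pairs of configurations, the intermediate states and the edges; this needs room
only for $\bar P$, $P'$ and a constant number of flags. The program's length is
polynomial in $N$ and the number of configurations.

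Give each instruction of the program a fresh variable, defined by 3-CNF
clauses, and require the output to be true. These clauses have a path of bags,
each holding $X_x^+$, the variables for the current register contents, and the
variable being defined. Attach this path to a bag $X_x^+$, and join the bags
$X_x^+$ as in the layout. Every variable occupies a connected subtree, and the
bags have the stated size.

For the last claim, add to $X_x$ a binary count of the selected sensors whose
home is in the subtree of $x$. The tests check the sums, and the root compares
its count with $k$.
\end{proof}

\begin{theorem}\label{thm:alg}
MSSADDI can be solved in time $2^{O(cw2^w)}\polyN$. If there are no conflation
constraints, it can be solved in time $2^{O(cw^2)}\polyN$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:dp} and~\ref{lem:encode}. A selection is recovered by
fixing the sensor variables one at a time with unit clauses, which leaves the
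decomposition unchanged.
\end{proof}

\subsection{From satisfiability to sensor selection}

Our hard instances have very plain floor plans. For a tree $U$, the
\emph{$h$-row building} over $U$ has rooms $(z,r)$, for $z$ a node of $U$ and
$0\leq r<h$. The rooms with a given $z$ form a \emph{column}. There are edges
in both directions between $(z,r)$ and $(z,r+1)$, and between $(z,r)$ and
$(z',r)$ when $z,z'$ are adjacent. If $U$ is a path, the building is a full
rectangular grid. Some of the rooms will have room sensors.

It is convenient to describe itineraries in an intermediate form.

\begin{definition}[Track program]
A \emph{station tree} is a rooted tree whose nodes, the \emph{stations}, are
distinct sensors. A \emph{program} on it has a set of \emph{tracks}, one of them
called $\start$ and some declared \emph{final}. Each station has a set of
\emph{closed} tracks and at most four \emph{rules} $X\to Y$, where $X$ and $Y$
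are sets of tracks.

A token arrives at the root on track $\start$. When it arrives at a station on
a closed track, it is destroyed. Otherwise it may pass the station without
changing track. Alternatively, if its track is in $X$ for some rule $X\to Y$,
it may \emph{visit} the station and switch to any track of $Y$. It then
proceeds to a child of its choice, or may stop if its track is final. A
\emph{trace} is the sequence of stations visited by a token that stops. An
\emph{$M$-trace} is a trace with the stations outside $M$ deleted.
\end{definition}

\begin{lemma}\label{lem:build}
Suppose some programs on a common station tree each have at most $W$ tracks.
Let $h\geq2$ and $q\geq7$ satisfy $(h-1)(q-6)\geq W$. In time polynomial in $h$,
$q$ and the size of the programs, one can construct
\begin{itemize}
\item an $h$-row building with one room sensor per station, which is a grid if
the station tree is a path;
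\item a layout with bags of size at most $h+3$; and
\item a $q$-state itinerary for each program, whose signatures under any $M$ are
the program's $M$-traces with each $s$ replaced by $\{s^+\}\{s^-\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Replace each station by a path of $8W+3$ columns: a \emph{head}, an
\emph{entry} column for each pair $(\rho,i)$ of a rule number and a track
number, a \emph{sensor} column, an \emph{exit} column for each such pair, and a
\emph{tail}. Join the tail to the heads of the station's children. The
station's sensor is in row $0$ of its sensor column. An edge within a row is
\emph{forward} if it points away from the root, and \emph{up} means toward
row~$0$.

An itinerary has $q-6$ \emph{track states}, four states
$\tau_1,\dots,\tau_4$, one accepting state, and a rejecting sink. Assign to the
tracks $i$ distinct pairs $(r_i,\kappa_i)$, each made of a row $r_i\geq1$ and a
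track state, using the same pair for $\start$ in every program. The walk begins
in the root's head, with the row and state of $\start$. The transitions are as
follows, and all others lead to the sink.
\begin{enumerate}
\item Forward edges in rows $r\geq1$ preserve track states. As an exception, if
$i$ is closed at a station, the forward edge leaving its head in row $r_i$
sends $\kappa_i$ to the sink.
\item Suppose rule $\rho$ is $X\to Y$ and $i\in X$. In entry column $(\rho,i)$,
the edge up from row $r_i$ sends $\kappa_i$ to $\tau_\rho$, and the remaining
edges up to row $0$ preserve $\tau_\rho$.
\item Forward edges in row $0$ within one station preserve each $\tau_\rho$.
\item Suppose rule $\rho$ is $X\to Y$ and $i\in Y$. In exit column $(\rho,i)$,
the edges down from row $0$ to row $r_i$ preserve $\tau_\rho$, except that the
last one sends it to $\kappa_i$.
\item If $i$ is final, the edge up from row $r_i$ in any tail sends $\kappa_i$
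to the accepting state.
\end{enumerate}
An accepted walk can cross a station in only two ways. It may keep its row and
state throughout, which is a pass. Or it may climb an entry column, go through
the sensor's room, and descend an exit column of the same rule, which is a
visit. Every pass and visit that the program allows arises in this way. A visit
to $s$ emits $\{s^+\}\{s^-\}$ if $s\in M$, and nothing else emits anything.

For the layout, take one bag for each column. Between the bags of adjacent
columns insert a chain of bags of size $h+1$ that exchange the rooms one row at
a time. Exchange row $0$ last on the way into a sensor column, and first on the
way out. The sensor, and the two row-$0$ neighbors of its room, can then be
added to that column's bag without breaking connectedness. That bag has size
$h+3$ and contains the sensor's footprint.
\end{proof}

Since the replacement in Lemma~\ref{lem:build} is injective, constraints can be
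read as statements about $M$-traces. Next we put formulas into a shape that
suits tokens.

\begin{definition}[Choice tree]
A \emph{choice tree} of \emph{load} $m$ is a rooted tree in which each node
holds a nonempty list of at most $m$ \emph{items}, divided into consecutive
\emph{groups} of one to three items. Each item has at most one \emph{rival},
which is an item of the parent node. A set of items is \emph{conflict-free} if
it contains no item together with its rival. A \emph{transversal} is a
conflict-free set with exactly one item from each group.
\end{definition}

\begin{lemma}\label{lem:choice}
From a 3-CNF formula $\varphi$ with a $p$-decomposition one can compute, in
polynomial time, a choice tree of load $5p$ that has a transversal if and only
if $\varphi$ is satisfiable. Suppose the decomposition is a single bag of $p$
variables. Then the tree is a path, the number of items is linear in the number
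of variables and clauses, and the restrictions of the transversals to the root
are exactly the satisfying assignments.
\end{lemma}

\begin{proof}
Contract empty bags and root the decomposition. Replace each node by a chain of
copies, long enough that every clause can be assigned to a node whose parent's
bag contains its variables, with at most $p$ clauses per node. Give each node a
\emph{variable group} $\{y,\neg y\}$ for each variable $y$ in its bag, and a
group listing the literals of each clause assigned to it. The rival of an item
labelled $\ell$ is the item labelled $\neg\ell$ in a variable group of the
parent, if there is one.

A transversal makes the same choice for a variable at adjacent nodes that both
contain it, so it defines an assignment. The literal it chooses from a clause
is true, since its rival is not chosen. Conversely, a satisfying assignment
gives a transversal by choosing a true literal from every group. A single bag
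and $n'$ clauses need just $1+\lceil n'/p\rceil$ nodes, which gives the
remaining claims.
\end{proof}

For the two reductions, fix this choice tree, with load $m=5p$ and with $\gamma$
groups in total. Let $\name(u)\in\{1,\dots,m\}$ be the position of item $u$ in
its node's list. Let $\riv(v)$ be the name of the rival of $v$, or $0$ if there
is none. Write $u\prec v$ if the node of $v$ is a child of the node of $u$.
Then
\begin{equation}\label{eq:rival}
u\text{ is the rival of }v\iff u\prec v\text{ and }\name(u)=\riv(v).
\end{equation}
The \emph{parity} of a node, and of its items, is its depth modulo~2. Every
program below has a final track $\done$. Other tracks are final or closed only
where this is stated. We omit braces around single tracks.

\begin{lemma}\label{lem:priv}
There are programs $\Pi_1,\Pi_2,\Pi_a,\Pi_b$, each with at most $\log
m+O(\log\log m)$ tracks and with the items as stations, for which the following
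holds. A selection $M$ meets $[\Pi_1,\Pi_2]$ and $(\Pi_a,\Pi_b)$ if and only if
it is conflict-free and intersects every group.
\end{lemma}

\begin{proof}
Form the station tree by replacing each node with the path of its items.

Program $\Pi_1$ has no rules, and $\start$ is final in it, so its only trace is
empty. In $\Pi_2$, the stations of a three-item group have the respective rules
$\start\to a_1$, $a_1\to a_2$ and $a_2\to\done$. Smaller groups have
correspondingly shorter chains from $\start$ to $\done$. Tracks $a_1,a_2$ are
closed at the first station of every group. The traces of $\Pi_2$ are the
groups, so $[\Pi_1,\Pi_2]$ says that $M$ intersects every group.

In $\Pi_a$, an item of parity $\theta$ has the rules
\[
\start\to b_\theta,\qquad b_{1-\theta}\to\done ,
\]
and $b_\theta$ is closed at the first station of every node of parity $\theta$.
A token that has made one visit must make its second exactly one node later.
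The traces of $\Pi_a$ are therefore the words $uv$ with $u\prec v$.

For $\Pi_b$, let $L$ be the least integer with $\binom{L}{\lfloor
L/2\rfloor}\geq m+1$. This binomial coefficient is at least $2^L/(L+1)$, so
$L\leq\log m+O(\log\log m)$. Take a set $C$ of $L$ tracks, and distinct subsets
$C_0,\dots,C_m$ of it of size $\lfloor L/2\rfloor$. Make $\start$ final, and
give item $u$ the rules
\[
\start\to C_{\name(u)}\cup\{\done\},\qquad
C\setminus C_{\riv(u)}\to\done .
\]
Now $C_i\setminus C_j$ is nonempty exactly when $i\neq j$. The traces of $\Pi_b$
are thus the empty word, all single items, and the words $uv$ in which station
$v$ is a proper descendant of station $u$ and $\name(u)\neq\riv(v)$.

Consider a trace $uv$ of $\Pi_a$. If $u$ or $v$ is unselected, the resulting
$M$-trace has length at most one, and is also an $M$-trace of $\Pi_b$. Suppose
both are selected. No trace of $\Pi_b$ has length greater than two, so $uv$ is
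an $M$-trace of $\Pi_b$ if and only if it is a trace of $\Pi_b$.
By~\eqref{eq:rival}, this fails precisely when $u$ is the rival of $v$. Hence
$(\Pi_a,\Pi_b)$ says that $M$ is conflict-free.
\end{proof}

In that construction a name is carried by the whole set of walks that might
serve as an excuse. A violation of discrimination involves only two walks, so
we have each of them carry half of the name.

\begin{lemma}\label{lem:nopriv}
There are programs $\Pi_3,\Pi_4$, each with $O(\sqrt m)$ tracks, whose stations
are the items and one \emph{guard} $g_u$ per item $u$, for which the following
holds. A selection $M$ meets $[\Pi_3,\Pi_4]$ if and only if $S\setminus M$ is a
conflict-free set of items with at most one item from each group.
\end{lemma}

\begin{proof}
In the preceding station tree, insert $g_u$ immediately before $u$. Write each
$j\in\{0,\dots,m\}$ with two digits $j_1,j_2$ in base
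$\lceil\sqrt{m+1}\,\rceil$. Both programs have a track $d_{\theta,i}$ for each
parity $\theta$ and digit $i$. It is closed at the first station of every node
of parity $\theta$. In the rules below, $\theta$ is the parity of $u$.

Program $\Pi_3$ also has tracks $a_1,a_2$, closed at every guard, and a track
$a_3$, closed at the first guard of every group. Its rules are
\begin{align*}
\text{at }g_u:\quad&\start\to\{a_1,\done\},& d_{1-\theta,\riv(u)_1}&\to a_2;\\
\text{at }u:\quad&a_1\to d_{\theta,\name(u)_1},& a_2&\to\done,\\
&\start\to a_3,& a_3&\to\done .
\end{align*}
Its traces are of three kinds:
\begin{enumerate}
\item single guards;
\item pairs of distinct items from one group, in list order;
\item words $g_u\,u\,g_v\,v$ with $u\prec v$ and $\name(u)_1=\riv(v)_1$.
\end{enumerate}
In $\Pi_4$ the track $\start$ is final, items have no rules, and $g_u$ has the
rules
\[
\start\to d_{\theta,\name(u)_2},\qquad d_{1-\theta,\riv(u)_2}\to\done .
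\]
Its traces are the empty word and the words $g_ug_v$ with $u\prec v$ and
$\name(u)_2=\riv(v)_2$.

Traces of the first two kinds stay distinct from the empty word exactly when
$M$ contains every guard and omits at most one item from each group. Assume
this is so. Then no $M$-trace of $\Pi_3$ is empty, and only the third kind has
two guards. A common $M$-trace therefore exists exactly when there are
unselected items $u\prec v$ such that $\name(u)$ and $\riv(v)$ agree in both
digits. By~\eqref{eq:rival}, this says that $S\setminus M$ contains an item and
its rival.
\end{proof}

\begin{lemma}\label{lem:reduce}
Fix $\delta>0$. Satisfiability of a 3-CNF formula with a $p$-decomposition
reduces in polynomial time to each of the following cases of MSSADDI:
\begin{enumerate}
\item[(a)] one discrimination and one conflation constraint, $k=|S|$, and
$w\leq(1+\delta)\log p+O_\delta(1)$;
\item[(b)] one discrimination constraint only, and $w=O(\sqrt p)$.
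\end{enumerate}
The world graph is a building with room sensors, and $q$ depends only on
$\delta$. If the decomposition is a single bag of $p$ variables, the building
is a grid, $|S|\geq p$, and $|S|$ is linear in the number of variables and
clauses.
\end{lemma}

\begin{proof}
A conflict-free set that intersects every group contains a transversal. So the
constraints of Lemma~\ref{lem:priv} can be met if and only if there is a
transversal. The constraint of Lemma~\ref{lem:nopriv} can be met with
$k=|S|-\gamma$ under the same condition. By Lemma~\ref{lem:choice}, that
condition is satisfiability. All the programs can be written down in polynomial
time.

Fix $q\geq7$ with $q/(q-6)\leq1+\delta/2$, and apply Lemma~\ref{lem:build} with
$h=1+\lceil W/(q-6)\rceil$. Then
\[
w\leq(h+3)q\leq(1+\delta/2)W+5q .
\]
Substituting the two bounds on the number $W$ of tracks gives (a) and (b).
\end{proof}

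\subsection{The optimal exponents}

The two directions now meet, and no hypothesis is required.

\begin{theorem}\label{thm:main}
Fix $c\geq2$, and consider instances of MSSADDI that have at most $c$
constraints and are given with a layout.
\begin{enumerate}
\item[(a)] The infimum of the $\alpha>0$ for which they can be solved in time
$2^{O(2^{\alpha w})}\polyN$ is $\sigma$.
\item[(b)] The infimum of the $\alpha>0$ for which those without conflation
constraints can be solved in time $2^{O(w^{\alpha})}\polyN$ is $2\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose satisfiability is decidable in time $2^{O(p^\alpha)}\polyN$. By
Lemma~\ref{lem:dp} we may take $\alpha\leq1$, so that $(p+\log N)^\alpha\leq
p^\alpha+\log N$. Run this algorithm on the formula of Lemma~\ref{lem:encode},
and recover a selection as in Theorem~\ref{thm:alg}. This solves MSSADDI in
time $2^{O(2^{\alpha'w})}\polyN$ for every $\alpha'>\alpha$. Without conflation
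it takes time $2^{O(w^{2\alpha})}\polyN$. The two infima are thus at most
$\sigma$ and $2\sigma$.

Conversely, by Lemma~\ref{lem:reduce}, an algorithm as in (a) decides
satisfiability in time $2^{O(p^{\alpha(1+\delta)})}\polyN$ for every
$\delta>0$, so $\alpha\geq\sigma$. An algorithm as in (b) decides it in time
$2^{O(p^{\alpha/2})}\polyN$, so $\alpha\geq2\sigma$.
\end{proof}

\begin{corollary}\label{cor:sh}
Assume SH, and let $0<\delta<1$. Consider grids with room sensors, and
itineraries whose number of states is a suitable constant depending on
$\delta$.
\begin{enumerate}
\item[(a)] With one constraint of each kind, the existence of a satisfying
selection cannot be decided in time $2^{O(2^{(1-\delta)w})}\polyN$.
\item[(b)] With one discrimination constraint only, MSSADDI cannot be solved in
time $2^{O(w^{2-\delta})}\polyN$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:reduce} to a single bag. Satisfiability of 3-CNF formulas
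on $p$ variables would be decidable in time $2^{O(p^{1-\delta^2})}\polyN$ or
$2^{O(p^{1-\delta/2})}\polyN$, respectively, contrary to SH.
\end{proof}

Either factor of the width is enough to cause the double exponential. In
Lemma~\ref{lem:build} we may take $q=7$ and $h=W+1$, or $h=2$ and $q=W+6$. Under
SH, the same argument then excludes time $2^{O(2^{(1-\delta)h})}\polyN$ for
seven-state itineraries on $h$-row grids, and time
$2^{O(2^{(1-\delta)q})}\polyN$ on grids of just two rows.

\section{Consequences for Algorithms}
\label{sec:algs}

\subsection{When enumeration can be beaten}

The algorithm of~\cite{phatak} examines up to $2^{|S|}$ selections. Say that a
class of instances admits a \emph{power saving} if it can be solved in time
$2^{O(|S|^{1-\varepsilon})}\polyN$ for some $\varepsilon>0$.

\begin{theorem}\label{thm:threshold}
Fix $c\geq2$ and $0<\delta<1/2$, and consider instances with at most $c$
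constraints.
\begin{enumerate}
\item[(a)] Those with $w\leq(1-\delta)\log|S|$ admit a power saving. Under SH,
those with $w\leq(1+\delta)\log|S|$ do not.
\item[(b)] If there are no conflation constraints, those with
$w\leq|S|^{1/2-\delta}$ admit a power saving. Under SH, those with
$w\leq|S|^{1/2+\delta}$ do not.
\end{enumerate}
The negative statements hold on grids with room sensors.
\end{theorem}

\begin{proof}
In the two positive cases, the exponent in Theorem~\ref{thm:alg} is
$O(|S|^{1-\delta}\log|S|)$ and $O(|S|^{1-2\delta})$, respectively. For the
negative cases, convert an $\ell$-bit CNF formula to 3-CNF, and apply
Lemma~\ref{lem:reduce} with $\delta/2$ and a single bag. Then
$p\leq|S|=O(\ell)$, and the width is in the stated range once $p$ exceeds a
constant. A power saving would contradict SH.
\end{proof}

On the hard instances in (a), the searches of Section~\ref{sec:local} have only
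polynomially many configurations, so a given selection can be checked in
polynomial time. Caching automata, reordering constraints and speeding up the
inclusion test can thus gain only a polynomial factor on them. The difficulty
that privacy adds here lies in the choice of sensors. Nor does it help to
settle for a selection that is approximately smallest, because $k=|S|$ in these
instances.

\subsection{Linear programs}

Rahmani et al.~\cite{rahmani} select sensors by integer programming, and one
could try to strengthen such a program until its relaxation is exact. The
\emph{selection polytope} of an instance is the convex hull of the indicator
vectors of all its satisfying selections. For this object the exponents can be
determined unconditionally.

\begin{theorem}\label{thm:lp}
The selection polytope has extension complexity at most $2^{O(cw2^w)}\polyN$,
and at most $2^{O(cw^2)}\polyN$ if there are no conflation constraints. For no
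$0<\delta<1$ can these bounds be replaced by $2^{O(2^{(1-\delta)w})}\polyN$ and
$2^{O(w^{2-\delta})}\polyN$, respectively, even for $c\leq2$ on grids with room
sensors.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:dp} and~\ref{lem:encode}.

Take an $n$-vertex graph from Lemma~\ref{lem:gjw}, and the formula that has a
clause $\neg y_i\vee\neg y_j$ for each edge $ij$. Apply Lemma~\ref{lem:reduce}
with a single bag, so that $p=n$ and $N=n^{O(1)}$. In case (a), every
satisfying selection has at least $\gamma$ sensors, with equality exactly for
the transversals. In case (b), every satisfying selection has at least
$|S|-\gamma$ sensors, with equality exactly for the complements of
transversals.

In either case these smallest selections span a face of the selection polytope.
Keep only the coordinates of the root's positive literals, and in case (b)
subtract each from~$1$. By Lemma~\ref{lem:choice}, this maps the face onto the
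graph's independent set polytope. The extension complexity is therefore
$2^{\Omega(n/\log n)}$. The proposed replacements would bound it by
$2^{O(n^{1-\delta^2})}$ and $2^{O(n^{1-\delta/2})}$.
\end{proof}

\section{Conclusion and Future Works}

When the width and the number of constraints are bounded, sensors that respect
privacy can be selected in polynomial time. The dependence on width, however,
changes sharply with the first conflation constraint. Discrimination alone
behaves like satisfiability at treewidth about $w^2$, and the two kinds of
constraint together behave like satisfiability at treewidth about $2^w$. Under
SH, and for a fixed number of constraints, this shrinks the range of widths
that admit a power saving from about $\sqrt{|S|}$ to $\log|S|$.

Our bounds leave the lower-order factors in the exponents open. The hard
itineraries, although small, are tailored to the formula, so it would be useful
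to know which natural classes of privacy requests avoid the double exponential.
The encoding of Lemma~\ref{lem:encode} also remains to be tried with a
satisfiability solver on realistic floor plans.

\begin{thebibliography}{99}

\bibitem{balun}
J.~Balun, T.~Masopust, and P.~Osi\v{c}ka.
Speed me up if you can: Conditional lower bounds on opacity verification.
arXiv:2304.09920, 2023.

\bibitem{cassez}
F.~Cassez, J.~Dubreil, and H.~Marchand.
Synthesis of opaque systems with static and dynamic masks.
\emph{Formal Methods in System Design}, 40:88--115, 2012.

\bibitem{foucaud}
F.~Foucaud, E.~Galby, L.~Khazaliya, S.~Li, F.~Mc~Inerney, R.~Sharma, and
P.~Tale.
Problems in NP can admit double-exponential lower bounds when parameterized by
treewidth or vertex cover.
In \emph{ICALP}, 2024. arXiv:2307.08149.

\bibitem{goos}
M.~G\"o\"os, R.~Jain, and T.~Watson.
Extension complexity of independent set polytopes.
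\emph{SIAM Journal on Computing}, 47(1):241--269, 2018.

\bibitem{iwata}
Y.~Iwata and Y.~Yoshida.
On the equivalence among problems of bounded width.
In \emph{ESA}, 2015.

\bibitem{kolman}
P.~Kolman and M.~Kouteck\'y.
Extended formulation for CSP that is compact for instances of bounded
treewidth.
\emph{Electronic Journal of Combinatorics}, 22(4), 2015.

\bibitem{korhonen}
T.~Korhonen and D.~Lokshtanov.
An improved parameterized algorithm for treewidth.
In \emph{STOC}, 2023.

\bibitem{lampis}
M.~Lampis.
The primal pathwidth SETH.
In \emph{SODA}, 2025.

\bibitem{mit}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher,
J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{phatak}
R.~Phatak and D.~A. Shell.
Sensor selection for fine-grained behavior verification that respects privacy
(extended version).
arXiv:2307.13203, 2023.

\bibitem{pilipczuk}
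M.~Pilipczuk.
Problems parameterized by treewidth tractable in single exponential time: A
logical approach.
In \emph{MFCS}, 2011.

\bibitem{rahmani}
H.~Rahmani, D.~A. Shell, and J.~M. O'Kane.
Sensor selection for detecting deviations from a planned itinerary.
In \emph{IROS}, pages 6511--6518, 2021.

\bibitem{samer}
M.~Samer and S.~Szeider.
Algorithms for propositional model counting.
\emph{Journal of Discrete Algorithms}, 8(1):50--64, 2010.

\bibitem{stearns}
R.~E. Stearns and H.~B. Hunt~III.
Power indices and easier hard problems.
\emph{Mathematical Systems Theory}, 23:209--225, 1990.

\bibitem{yoo}
T.-S. Yoo and S.~Lafortune.
NP-completeness of sensor selection problems arising in partially observed
discrete-event systems.
\emph{IEEE Transactions on Automatic Control}, 47(9):1495--1499, 2002.

\end{thebibliography}

\end{document}
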